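\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Tor}{\mathcal{T}}
\newcommand{\mean}{\mathfrak{m}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tUS}{\tau^{\max}_{\mathrm{US}}}
\newcommand{\tSS}{\tau^{\max}_{\mathrm{SS}}}

\title{Sharp Time Exponents for Single-Input Quantum Systems\\
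with a Non-Resonant Spanning Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the time needed to steer a $d$-level bilinear quantum system with one unbounded scalar
control, on the special unitary group and on the unit sphere. We assume that the control operator has
a simple spectrum and that the non-resonant drift couplings of modulus at least $a$ connect all the
levels. In this setting, Chambrion gave a bound of order $d^2/a$ for unitary synthesis. For $d\ge3$, we
prove the bound $15\,d^{3/2}\sqrt{\log d}/a$, with no further condition on the spectral gaps, and we
construct systems that require time $d^{3/2}/(11a\sqrt{\log d})$. The worst-case exponent is therefore
$3/2$. When the gaps have maximal rational rank, the bound drops to $\sqrt\pi\,(2d-3)/a$, and this
linear order is optimal in the worst case. For state-to-state transfer, the known bound is proportional
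to the total length $L$ of a spanning tree. We obtain bounds of order $R$ at maximal rank and
$\sqrt{RL\log d}$ in general, where $R$ is the radius of the tree. The protocols drive many
transitions at once, and use randomization to overcome harmonic relations between the gaps.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

\subsection{Control time of single-input bilinear systems}

Let $d\ge3$ and $A,B\in\mathfrak{su}(d)$. We consider the Schr\"odinger equation
\begin{equation}\label{EQ_main}
\dot x(t)=\bigl(A+u(t)B\bigr)x(t),
\end{equation}
where $x$ lies in $SU(d)$ or in the unit sphere of $\C^d$, and where the real control
$u\in L^1_{loc}$ has no amplitude constraint. We write $X^u(t)$ for the propagator, with
$X^u(0)=I_d$. The worst-case times for state-to-state transfer and for unitary synthesis are
\begin{align*}
\tSS&=\sup_{\|\psi_0\|=\|\psi_f\|=1}\ \inf\{t>0\mid \exists u,\ X^u(t)\psi_0=\psi_f\},\\
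\tUS&=\sup_{X_f\in SU(d)}\ \inf\{t>0\mid \exists u,\ X^u(t)=X_f\}.
\end{align*}

Matrices are written in an orthonormal basis $(\phi_1,\dots,\phi_d)$ in which
$B=\diag(ib_1,\dots,ib_d)$, and $E_{jk}$ are the matrix units. The spectral gaps are
$\omega_{jk}=b_k-b_j$. They have \emph{maximal rational rank} if $b_2-b_1,\dots,b_d-b_{d-1}$ are
linearly independent over $\mathbb Q$. We split the drift into its diagonal and off-diagonal parts,
$A=A_D+A_{ND}$. The group of diagonal matrices of $SU(d)$ is denoted by $\Tor$, the operator norm by
$\|\cdot\|$, and the natural logarithm by $\log$.

\begin{definition}[Coupling Graph, \cite{Chambrion}]
A pair $\{j,k\}$ of distinct indices is \emph{non-resonant} if $A_{jk}\ne0$ and if
$|\omega_{lm}|\neq|\omega_{jk}|$ for every other pair $\{l,m\}$ with $A_{lm}\ne0$. The non-resonant
pairs are the edges of the \emph{coupling graph} on $\{1,\dots,d\}$.
\end{definition}

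\begin{assumption}\label{ASS}
The numbers $b_1,\dots,b_d$ are distinct, and the coupling graph is connected.
\end{assumption}

These are the hypotheses of \cite{Chambrion}. The Lie rank condition, which is also assumed there,
follows from them (see the proof of Lemma~\ref{LEM_reduction}).

Let $T$ be any spanning tree of the coupling graph. For an edge $e=\{j,k\}$ with $j<k$ and a matrix
$M$, we put $M_e=M_{jk}$ and $\omega_e=\omega_{jk}$. The \emph{length} of $e$ is $\ell_e=1/|A_e|$. We
write $\dist_\ell$ for the resulting distance on $T$, and $\dist$ for the distance that counts edges.
Our estimates involve the quantities
\[
\ell_{\max}=\max_{e\in T}\ell_e,\qquad L=\sum_{e\in T}\ell_e,\qquad
R=\min_r\max_j\dist_\ell(r,j),\qquad \mu=\max_F\Bigl(\sum_{e\in F}\ell_e^2\Bigr)^{1/2},
\]
where $F$ runs over the matchings of $T$, that is, the sets of pairwise disjoint edges. One has
$\ell_{\max}\le R\le L$ and $\mu\le\sqrt{d/2}\,\ell_{\max}$.

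\subsection{Main results}

We determine the power of $d$ that governs the worst-case synthesis time under
Assumption~\ref{ASS}. It is $3/2$ in general, and $1$ at maximal rational rank. We first record two
elementary lower bounds, then state the upper bounds, and finally describe the systems that show the
exponent $3/2$ to be optimal.

\subsubsection{Lower Bounds (Flux Estimates)}

We say that $A$ is a \emph{unit drift on $T$} if its off-diagonal entries have modulus $1$ on the
edges of $T$ and vanish elsewhere. Its diagonal is arbitrary.

\begin{proposition}[Flux Bounds on a Tree]\label{PRO_flux}
If $A$ is a unit drift on a tree $T$ of maximum degree $\Delta$, then, for every diagonal $B$,
\[
\tSS\ge \frac R\Delta\qquad\text{and}\qquad \tUS\ge\frac{d-1}\Delta .
\]
\end{proposition}

The argument is standard and is given in Appendix~\ref{SEC_APP_flux}.

\subsubsection{Upper Bounds (Parallel Protocols)}

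Theorems~\ref{THM_SS} and~\ref{THM_US} are proved in Sections~\ref{SEC_SS} and~\ref{SEC_US}. Neither
bound depends on $A_D$ or on the size of the entries of $A$ outside $T$.

\begin{theorem}[Parallel State-to-State Transfer]\label{THM_SS}
Let Assumption~\ref{ASS} hold, and let $T$ be a spanning tree of the coupling graph.
\begin{enumerate}
\item[(i)] One has $\tSS\le 26\pi\sqrt{RL\log d}$.
\item[(ii)] If the gaps have maximal rational rank, then $\tSS\le 8\sqrt\pi\,R$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Parallel Unitary Synthesis]\label{THM_US}
Let Assumption~\ref{ASS} hold, and let $T$ be a spanning tree of the coupling graph.
\begin{enumerate}
\item[(i)] One has
\begin{equation}\label{EQ_US_general}
\tUS\le 14\,d\,\mu\sqrt{\log d}+4\pi L\le 15\,d^{3/2}\sqrt{\log d}\;\ell_{\max}.
\end{equation}
\item[(ii)] If the gaps have maximal rational rank, then
\begin{equation}\label{EQ_US_rank}
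\tUS\le\sqrt\pi\,(2d-3)\,\ell_{\max}.
\end{equation}
\end{enumerate}
\end{theorem}

By Proposition~\ref{PRO_flux}, both statements (ii) are sharp up to a constant factor for unit drifts
on trees of bounded degree. The next result, proved in Section~\ref{SEC_slow}, shows that the
additional factor $\sqrt d$ in \eqref{EQ_US_general} cannot be avoided.

\begin{theorem}[Cost of Harmonic Degeneracy]\label{THM_slow}
There is an absolute constant $C$ with the following property. Let $T$ be a tree with $d\ge3$ vertices
and maximum degree $\Delta$. There exist a unit drift $A$ on $T$ and a control operator $B$ with integer
gaps, satisfying Assumption~\ref{ASS}, such that
\begin{equation}\label{EQ_slow_tree}
\tSS\ge d^{1/2}\,\ee^{-C\sqrt{\log d\,\log\Delta}},\qquad
\tUS\ge d^{3/2}\,\ee^{-C\sqrt{\log d\,\log\Delta}}.
\end{equation}
If $T$ is a path, one may require in addition that
\begin{equation}\label{EQ_slow_path}
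\tUS\ge\frac{d^{3/2}}{11\sqrt{\log d}}.
\end{equation}
\end{theorem}

Multiplying $A$ by $a>0$ divides all times by $a$. Thus the supremum of $\tUS$ over the systems that
satisfy Assumption~\ref{ASS} and have a spanning tree with $\ell_{\max}\le1/a$ lies between
$d^{3/2}/(11a\sqrt{\log d})$ and $15\,d^{3/2}\sqrt{\log d}/a$. We do not close the remaining gap of
order $\log d$. For a unit drift on a complete binary tree, $\tSS$ has order $\log d$ at maximal rank,
whereas its worst value under Assumption~\ref{ASS} is $d^{1/2+o(1)}$. The systems of
Theorem~\ref{THM_slow} have a large diagonal drift, whose size we do not estimate.

\subsection{State of the art and comparison}

\subsubsection{Upper bounds on the control time}

Agrachev and Chambrion \cite{AC} estimated the control time of single-input systems by Riemannian
methods, at maximal rational rank and for a drift without zero couplings. Connected families of
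non-resonant transitions were used by Boscain, Caponigro, Chambrion and Sigalotti \cite{BCCS}.
The closest work is that of Chambrion \cite[Propositions 5 and 6]{Chambrion}, who states, under
Assumption~\ref{ASS},
\begin{equation}\label{EQ_previous}
\tSS\le\pi\sum_{e\in T}\alpha_e\ell_e,\qquad
\tUS\le\pi\,\frac{d(d+4)}8\,\max_{e\in T}\alpha_e\ell_e .
\end{equation}
Here $\alpha_e\in[1,2]$ measures the loss due to the harmonics of $\omega_e$. At maximal rank, the
first bound becomes $\pi L/2$. Chambrion and Mendico \cite{CM1,CM2} have since applied this last bound
to random systems. The protocols behind \eqref{EQ_previous} drive one edge at a time.

For unitary synthesis, \eqref{EQ_US_rank} is smaller than the bound in \eqref{EQ_previous} for every
$d\ge3$, and \eqref{EQ_US_general} is smaller for large $d$. Theorem~\ref{THM_SS} improves
\eqref{EQ_previous} on branching trees, namely when $R/L$ is small in case (ii) and when
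$R\log d/L$ is small in case (i). It brings no gain on a path.

Lee, Arenz, Burgarth and Rabitz \cite{LABR} considered systems in which each diagonal entry of the
Hamiltonian has its own unbounded control. If the graph of non-zero couplings is connected and the
smallest coupling is $g$, they obtain the time $\pi d^2(d-1)/(2g)$. Their controls can imitate any
diagonal $B$ and can adjust the global phase. Hence \eqref{EQ_US_rank} lowers their bound on the
infimum time to $\sqrt\pi(2d-3)/g$.

\begin{remark}
A refined estimate is stated in \cite[Proposition 24]{Chambrion}. It implies
$\tUS\le\frac\pi2\sum_{e\in T}(w(e)+1)\alpha_e\ell_e$, where $w(e)$ is the size of the smaller
component of $T\setminus e$. For a unit drift on a complete binary tree this is $O(d\log d)$, which
contradicts \eqref{EQ_slow_tree} for large $d$. That refinement therefore does not hold in general.
The second bound of \eqref{EQ_previous} is deduced from it in \cite{Chambrion}; for large $d$, it also
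follows from Theorem~\ref{THM_US}. Our proofs use none of these estimates.
\end{remark}

\subsubsection{Parallel decompositions of unitary matrices}

On a path, Givens elimination can be arranged in $2d-3$ parallel steps \cite{SK}; see
\cite{Reck,Clements} for the optical counterparts. O'Leary, Brennen and Bullock \cite{OBB} scheduled
parallel Givens rotations on coupling graphs. They related the depth of state synthesis to the height
of an associated tree, and reached depth $2d-3$ for unitary synthesis on two atomic examples. Driving
all the edges of a star at once is the principle of the Householder protocols of Ivanov, Kyoseva and
Vitanov \cite{IKV}. Proposition~\ref{PRO_pipeline} combines these two ideas on an arbitrary tree.

In these works, separate couplings can be operated independently. Here a single scalar control has to
produce all of them while cancelling the other entries of $A$. At maximal rank we achieve this by
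duality from Sawa's inequality \cite{Sawa}. In general we rely on the principle, due to Salem and
Zygmund \cite{SZ}, that a trigonometric polynomial with random phases is not much larger than its
quadratic mean.

\subsubsection{Lower bounds on the control time}

A usual way to obtain a speed limit is to follow an observable that commutes with the control; see
\cite{LARR} and \cite[Proposition 4]{Chambrion}. Proposition~\ref{PRO_flux} is of this type, and it does
not see the arithmetic of the spectrum. For Theorem~\ref{THM_slow}, we first average over the fast
phases created by $A_D$. The Salem--Zygmund estimate then acts as an obstruction, because it bounds the
sum of the squares of the effective couplings. On general trees we conclude by a counting argument,
which uses a locality decomposition in the style of Haah, Hastings, Kothari and Low \cite{HHKL}.

\subsection{Content of the paper}

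Section~\ref{SEC_relaxed} reduces the upper bounds to a convexified system. Section~\ref{SEC_upper}
shows how to drive many edges simultaneously and proves Theorems~\ref{THM_SS} and~\ref{THM_US}.
Section~\ref{SEC_slow} constructs the systems of Theorem~\ref{THM_slow}. The flux bounds and the
counting lemma are proved in Appendices~\ref{SEC_APP_flux} and~\ref{SEC_APP_count}.

\section{The relaxed problem}\label{SEC_relaxed}

Assumption~\ref{ASS} is in force in Sections~\ref{SEC_relaxed} and~\ref{SEC_upper}. The reduction below
is classical (see \cite[Chapter 8]{AS} and \cite[Section 2]{Chambrion}). We prove the form that we need.

\subsection{Relaxed trajectories}

For $v\in\R$, let $\Phi(v)=\ee^{-vB}A_{ND}\,\ee^{vB}$. Its off-diagonal entries are
$A_{jk}\ee^{i\omega_{jk}v}$. Set
\[
\K=\overline{\operatorname{conv}}\{\Phi(v)\mid v\in\R\},\qquad \K(t)=\ee^{-tA_D}\,\K\,\ee^{tA_D}.
\]
If $v(t)=\int_0^tu$, then
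\begin{equation}\label{EQ_interaction}
X^u(t)=\ee^{v(t)B+tA_D}\,W(t),\qquad \dot W=\ee^{-tA_D}\Phi(v(t))\,\ee^{tA_D}\,W .
\end{equation}

\begin{definition}[Realizable Matrix]
A matrix $V$ is \emph{realizable on} $[t_0,t_1]$ if $V=W(t_1)$, where $\dot W=M(t)W$, $W(t_0)=I_d$,
and $M$ is measurable with $M(t)\in\K(t)$.
\end{definition}

Matrices that are realizable on consecutive intervals can be multiplied. The gaps are non-zero, so
$\Phi$ has mean value zero and $0\in\K(t)$. In particular, a matrix that is realizable on an interval
is realizable on every larger interval.

At maximal rational rank, $b_1,\dots,b_{d-1}$ are rationally independent, since $\sum_jb_j=0$.
Kronecker's theorem then gives $\overline{\exp(\R B)}=\Tor$. In that case $\K$ is invariant under
conjugation by diagonal unitary matrices, and $\K(t)=\K$.

\subsection{From relaxed to exact times}

\begin{lemma}\label{LEM_reduction}
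Let $t_*>0$, and let $\mathcal R$ be the set of products $DV$ with $D\in\overline{\exp(\R B)}$ and $V$
realizable on $[0,t_*]$. If $\mathcal R=SU(d)$, then $\tUS\le t_*$. If $\mathcal R\psi_0$ is the whole
unit sphere for every unit vector $\psi_0$, then $\tSS\le t_*$.
\end{lemma}

\begin{proof}
\textbf{Step 1 (approximation).}
Let $V=W(t_*)$ be realizable. Then $Y=\ee^{tA_D}W$ solves $\dot Y=(A_D+K(t))Y$ with $K(t)\in\K$, and
$Y(t_*)$ depends continuously on $K\in L^1$. Up to an arbitrarily small error, we may assume that $K$
is a step function whose values are finite convex combinations of matrices $\Phi(v)$. By the
Lie--Trotter formula, we may then assume that $K(t)=\Phi(v(t))$ for a step function $v$. Since $\Phi$ is
Lipschitz, we may finally replace $v$ by a smooth function with $v(0)=0$ and with any prescribed value
at $t_*$. The control $u=\dot v$ gives $X^u(t_*)=\ee^{v(t_*)B}Y(t_*)$. Hence $\ee^{t_*A_D}\mathcal R$ lies
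in the closure of the set of propagators $X^u(t_*)$.

\textbf{Step 2 (Lie rank).}
The map $\operatorname{ad}_B^2$ multiplies the entry $(j,k)$ by $-\omega_{jk}^2$. If $\{j,k\}$ is
non-resonant, some real polynomial in $\operatorname{ad}_B^2$ therefore sends $A$ to
$A_{jk}E_{jk}+A_{kj}E_{kj}$. This matrix and its bracket with $B$ span the same real plane as
$E_{jk}-E_{kj}$ and $i(E_{jk}+E_{kj})$. Over the edges of a spanning tree, these matrices generate
$\mathfrak{su}(d)$.

\textbf{Step 3 (exact targets).}
Let $\varepsilon>0$. By Step 2 and Krener's theorem \cite[Chapter 8]{AS}, the set of propagators
attainable in time at most $\varepsilon$ contains a non-empty open set $\mathcal O$. If
$\mathcal R=SU(d)$, then by Step 1 the open set $\mathcal O^{-1}X_f$ contains some $X^u(t_*)$. So $X_f$ is
attained in time at most $t_*+\varepsilon$. On the sphere, use the open set $\mathcal O^{-1}\psi_f$.
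\end{proof}

\section{Constructive Upper Bounds via Parallel Routing}\label{SEC_upper}

We denote by $\V$ the real space of skew-Hermitian matrices whose non-zero entries all lie on edges of
$T$.

\subsection{Elementary Star Rotations}

A \emph{star} $s$ consists of a vertex $c$, its \emph{center}, and of a non-empty set $\Gamma$ of
neighbors of $c$ in $T$, its \emph{tips}. We write $e\in s$ if $e$ joins $c$ to a tip. Two stars are
\emph{disjoint} if they have no common vertex.

\begin{definition}[Star Rotation]
A \emph{rotation} on the star $s$ is a matrix $\ee^{\theta N}$, where $0\le\theta\le\pi/2$,
$N=\phi_c\,y^*-y\,\phi_c^*$, and $y$ is a unit vector supported on $\Gamma$.
\end{definition}

The generator $N$ belongs to $\V$ and satisfies $\sum_e|N_e|^2=1$ and $\ee^{2\pi N}=I_d$. Changing $y$
into $-y$ inverts the rotation. Generators on disjoint stars commute.

\begin{lemma}[Emptying the Tips]\label{LEM_empty}
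For every $\psi\in\C^d$ and every star $s$, there is a rotation on $s$ that maps $\psi$ to a vector
vanishing on the tips of $s$.
\end{lemma}

\begin{proof}
The restriction of $\psi$ to $\{c\}\cup\Gamma$ can be written
$\zeta(\cos\theta\,\phi_c+\sin\theta\,y)$, with $\zeta\in\C$ and with $\theta,y$ as in the definition.
The matrix $\ee^{\theta N}$ maps it to $\zeta\phi_c$.
\end{proof}

\subsection{Simultaneous Isolation at Maximal Rational Rank}

We use the following theorem of Sawa \cite{Sawa}. If $z_1,\dots,z_n$ are independent and uniformly
distributed on the unit circle, then, for every $\xi\in\C^n$,
\begin{equation}\label{EQ_Sawa}
\E\Bigl|\sum_j\xi_jz_j\Bigr|\ge\frac{\sqrt\pi}2\Bigl(\sum_j|\xi_j|^2\Bigr)^{1/2}.
\end{equation}

\begin{proposition}[Isolation of Disjoint Stars]\label{PRO_rank}
Assume that the gaps have maximal rational rank. Let $\ee^{\theta_sN_s}$ be rotations on pairwise
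disjoint stars, and let $t_s\ge\sqrt\pi\max_{e\in s}\ell_e$. Then $M=\sum_s\theta_sN_s/t_s$ belongs
to $\K$.
\end{proposition}

\begin{proof}
The set $\K$ contains the off-diagonal part of $(\bar z_jA_{jk}z_k)_{j,k}$ whenever
$|z_1|=\dots=|z_d|=1$. It suffices to choose $z$ at random so that this matrix has expectation $M$.

Consider one star, with center $c$ and tips $\Gamma$. Let $(z_j)_{j\in\Gamma}$ be independent and
uniform. As $w$ runs over the measurable functions of these variables with $|w|\le1$, the vectors
$(\E[wz_j])_{j\in\Gamma}$ form a convex set, which is compact by the Banach--Alaoglu theorem. Its
support function is $\xi\mapsto\E|\sum_j\bar\xi_jz_j|$. By \eqref{EQ_Sawa}, it contains the closed
Euclidean ball of radius $\sqrt\pi/2$. Now
\[
\sum_{j\in\Gamma}|M_{cj}/A_{cj}|^2\le\theta_s^2/\pi\le\pi/4 ,
\]
so some $w$ satisfies $\E[wz_j]=M_{cj}/A_{cj}$ for all $j\in\Gamma$. Using additional randomness, choose
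$z_c$ on the unit circle so that the conditional expectation of $\bar z_c$ given $(z_j)_{j\in\Gamma}$
is $w$. Then $\E[\bar z_cA_{cj}z_j]=M_{cj}$, and $\E[\bar z_jz_k]=0$ for distinct tips $j,k$.

Do this independently on each star, and multiply all the variables of each star by one further
independent uniform phase. Give independent uniform values to the remaining vertices. Then
$\E[\bar z_jz_k]=0$ whenever $j\ne k$ do not belong to the same star.
\end{proof}

\subsection{Simultaneous Isolation with Harmonic Relations}

The phases $\ee^{ib_jv}$ can no longer be chosen independently. We work instead with the mean value
$\mean(g)=\lim_{n\to\infty}\frac1n\int_0^ng(v)\,dv$ of almost periodic functions. If $g\ge0$ and
$\mean(g)>0$, then $\mean(g\Phi)\in\mean(g)\,\K$, because $\K$ is closed and convex. For $M\in\V$, define
\[
f_M(v)=2\re\sum_{e\in T}\frac{M_e}{A_e}\,\ee^{-i\omega_ev}.
\]
Since the edges of $T$ are non-resonant,
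\begin{equation}\label{EQ_fM}
\mean(f_M)=0,\qquad\mean(f_M\Phi)=M .
\end{equation}
One could make $f_M$ non-negative by adding its supremum norm, but that constant is too large in
general. The next lemma allows us to discard the rare large values of $f_M$. We write $x_+=\max(x,0)$.

\begin{lemma}[Positive Interpolation]\label{LEM_interpolation}
For $M\in\V$ and $\lambda>0$, set
\[
p_\lambda(M)=\lambda+d^2\,\mean\bigl((-f_M-\lambda)_+\bigr).
\]
Then $M/p_\lambda(M)\in\K$.
\end{lemma}

\begin{proof}
The function $h=(-f_M-\lambda)_+$ is almost periodic, and $\lambda+f_M+h\ge0$. The set
$\Omega=\{\omega_{jk}\mid j\ne k\}$ is symmetric, does not contain $0$, and has at most $d^2-1$
elements. Hence the trigonometric polynomial
\[
h_\Omega(v)=\sum_{\omega\in\Omega}\mean\bigl(h\,\ee^{i\omega\,\cdot}\bigr)\,\ee^{-i\omega v}
\]
is real, has mean value zero, and satisfies $|h_\Omega|\le(d^2-1)\mean(h)$. It follows that
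\[
g=(\lambda+f_M+h)+\bigl((d^2-1)\mean(h)-h_\Omega\bigr)
\]
is non-negative, with $\mean(g)=p_\lambda(M)$. The functions $g$ and $f_M$ have the same Fourier
coefficients on $\Omega$. So $\mean(g\Phi)=M$ by \eqref{EQ_fM}.
\end{proof}

\begin{corollary}[Phase Gates]\label{COR_phase}
If $e=\{j,k\}$ is an edge of $T$ and $\gamma\in\R$, then $\exp(i\gamma(E_{jj}-E_{kk}))$ is realizable on
every interval of length $2\pi\ell_e$. Every element of $\Tor$ is realizable on every interval of length
$2\pi L$.
\end{corollary}

\begin{proof}
Let $N_\gamma=\ee^{i\gamma}E_{jk}-\ee^{-i\gamma}E_{kj}$. Since $|f_{N_\gamma}|\le2\ell_e$,
Lemma~\ref{LEM_interpolation} gives $N_\gamma/(2\ell_e)\in\K$ for every $\gamma$. Conjugation by
$\ee^{tA_D}$ only shifts $\gamma$, so the same holds with $\K(t)$ in place of $\K$. Thus each factor on the
right of
\[
\exp(i\gamma(E_{jj}-E_{kk}))=\exp\bigl(\tfrac\pi2N_{\gamma+\pi}\bigr)\exp\bigl(\tfrac\pi2N_0\bigr)
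\]
takes time $\pi\ell_e$. The matrices $i(E_{jj}-E_{kk})$ attached to the edges of $T$ form a basis of the
Lie algebra of $\Tor$, which gives the second claim.
\end{proof}

\begin{definition}[Balanced Generator]
Let $\sigma>0$. A bounded random element $M$ of $\V$ is \emph{$\sigma$-balanced} if, for all
$\beta\in\R$ and all deterministic complex numbers $\zeta_e$ of modulus $1$,
\[
\E\exp\Bigl(\beta\sum_{e\in T}\ell_e\re(\zeta_eM_e)\Bigr)\le\ee^{\beta^2\sigma^2/2}.
\]
\end{definition}

\begin{proposition}[Randomized Parallel Driving]\label{PRO_random}
Let $n\le3d$. Let $M_1,\dots,M_n$ be random elements of $\V$ on a common probability space, not
necessarily independent, and assume that $M_m$ is $\sigma_m$-balanced. Let $J_m$ be a deterministic
interval of length $6\sigma_m\sqrt{\log d}$. Then, with positive probability, $\ee^{M_m}$ is realizable
on $J_m$ for all $m$ simultaneously.
\end{proposition}

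\begin{proof}
Fix $m$ and drop it from the notation. Put
\[
\lambda=5\sigma\sqrt{\log d},\qquad M^t=\ee^{tA_D}M\ee^{-tA_D},\qquad p(t)=p_\lambda(M^t).
\]
The function $p$ is continuous, $p\ge\lambda$, and $M/p(t)\in\K(t)$ by Lemma~\ref{LEM_interpolation}.

\textbf{Step 1 (the average of $p$).}
For fixed $t$ and $v$, one has $f_{M^t}(v)=2\sum_e\ell_e\re(\zeta_eM_e)$ with deterministic phases
$\zeta_e$. We apply the inequality $x_+\le\ee^{\beta x}/(\ee\beta)$ with $\beta=\lambda/(4\sigma^2)$. Since
$\log d\ge1$, we get
\[
\E\,(-f_{M^t}(v)-\lambda)_+\le\frac{\ee^{-\beta\lambda+2\beta^2\sigma^2}}{\ee\beta}
=\frac{4\sigma}{5\ee\sqrt{\log d}}\,d^{-25/8}\le\frac\sigma3\,d^{-25/8}.
\]
Let $\bar p$ be the average of $p$ over $J$. By Fubini's theorem and dominated convergence,
$\E(\bar p-\lambda)\le\frac\sigma3d^{-9/8}$. By Markov's inequality, outside an event of probability at
most $\frac13d^{-9/8}$,
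\begin{equation}\label{EQ_good}
\bar p\le\lambda+\sigma\le|J| .
\end{equation}

\textbf{Step 2 (adjusting the speed).}
If \eqref{EQ_good} holds, the Cauchy--Schwarz inequality gives
$\rho:=\int_Jdt/p(t)\ge|J|/\bar p\ge1$. The generator $M/(\rho\,p(t))$ belongs to $\K(t)$, because
$0\in\K(t)$. Its propagator over $J$ is $\ee^M$.

The union of the $n$ exceptional events has probability at most $d^{-1/8}<1$.
\end{proof}

\subsection{Bounds for State-to-State Transfer}\label{SEC_SS}

As in \cite{Chambrion}, we gather the state at one vertex and then scatter it. Here all the branches are
processed at the same time. Root $T$ at a vertex $r$ that achieves the minimum in the definition of $R$.

\begin{lemma}[Parallel Gathering]\label{LEM_gather}
The edges of $T$ can be partitioned into stars $s$, equipped with intervals $I_s\subset[0,4R]$, in such a
way that:
\begin{enumerate}
\item[(a)] $|I_s|\ge\max_{e\in s}\ell_e$, and stars with a common vertex have disjoint intervals;
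\item[(b)] for every unit vector $\psi$, there are rotations $\ee^{\theta_sN_s}$ such that the propagator
$G$ over $[0,4R]$ of
\begin{equation}\label{EQ_schedule}
t\mapsto\sum_s\mathbf 1_{I_s}(t)\,\frac{\theta_s}{|I_s|}\,N_s
\end{equation}
maps $\psi$ to a multiple of $\phi_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give each vertex $j$ the deadline $t_j=4(R-\dist_\ell(r,j))\in[0,4R]$. For a vertex $c$ and
$m\in\mathbb Z$, consider the children $j$ of $c$ such that $2^{m-1}<\ell_{\{c,j\}}\le2^m$. If there are
any, they are the tips of a star $s$ with center $c$, and we set
\[
I_s=[\,t_c-2^{m+1},\,t_c-2^m).
\]
Then $|I_s|=2^m$. Every tip $j$ satisfies $t_j=t_c-4\ell_{\{c,j\}}<t_c-2^{m+1}$, so
$I_s\subset(t_j,t_c)$. The stars centered at a vertex $j$ have disjoint intervals, all of which end before
$t_j$. If $j\ne r$, exactly one star has $j$ as a tip, and it starts after $t_j$. This proves (a).

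By (a), $G$ is the product of the matrices $\ee^{\theta_sN_s}$, applied in the order of the left endpoints
of the $I_s$. In this order, choose each rotation by Lemma~\ref{LEM_empty} so as to empty its tips.
Every vertex other than $r$ is emptied by the last rotation that involves it, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM_SS}]
Let $G_0$ and $G_1$ be given by Lemma~\ref{LEM_gather} for two unit vectors $\psi_0$ and $\psi_1$. For a
suitable phase gate $\Theta$ on an edge at $r$, one has $G_1^{-1}\Theta G_0\psi_0=\psi_1$. The matrix
$G_1^{-1}$ is also the propagator of a generator of the form \eqref{EQ_schedule} satisfying (a): reflect
the intervals and replace $N_s$ by $-N_s$. In what follows, $G$ stands for $G_0$ or $G_1^{-1}$.

\emph{Maximal rational rank.}
Slow down \eqref{EQ_schedule} by the factor $\sqrt\pi$. By Proposition~\ref{PRO_rank}, $G$ is realizable
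on every interval of length $4\sqrt\pi R$, and so is $\Theta^{-1}G\Theta$. Since
$G_1^{-1}\Theta G_0=\Theta\,(\Theta^{-1}G_1^{-1}\Theta)\,G_0$ and $\Theta\in\overline{\exp(\R B)}$,
Lemma~\ref{LEM_reduction} gives (ii).

\emph{General spectrum.}
Independently for each star, let $\tilde\theta_s=\theta_s-2\pi$ with probability $\theta_s/(2\pi)$, and
$\tilde\theta_s=\theta_s$ otherwise. Replacing $\theta_s$ by $\tilde\theta_s$ in \eqref{EQ_schedule} does
not change $G$, because $\ee^{2\pi N_s}=I_d$. The variable $\tilde\theta_s$ is centered and takes its
values in an interval of length $2\pi$. Hoeffding's lemma gives
$\E\,\ee^{x\tilde\theta_s}\le\ee^{\pi^2x^2/2}$ for all real $x$.

There are at most $d-1$ stars. The endpoints of their intervals cut $\bigcup_sI_s$ into fewer than $2d$
intervals $I$, on each of which the generator is constant. So $G$ is the ordered product of the matrices
$\ee^{M_I}$, where
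\[
M_I=\sum_{s:\,I_s\supset I}\frac{|I|}{|I_s|}\,\tilde\theta_s\,N_s .
\]
By the Cauchy--Schwarz inequality,
$|\sum_{e\in s}\ell_e\re(\zeta_e(N_s)_e)|^2\le\sum_{e\in s}\ell_e^2$. Therefore $M_I$ is
$\sigma_I$-balanced, with
\[
\sigma_I^2=\pi^2|I|^2\sum_{s:\,I_s\supset I}\frac1{|I_s|^2}\sum_{e\in s}\ell_e^2 .
\]
Using (a), we find
\[
\sum_I\frac{\sigma_I^2}{|I|}=\pi^2\sum_s\sum_{e\in s}\frac{\ell_e^2}{|I_s|}\le\pi^2L,
\qquad\text{hence}\qquad
\sum_I\sigma_I\le\Bigl(\pi^2L\sum_I|I|\Bigr)^{1/2}\le2\pi\sqrt{RL}.
\]
Apply Proposition~\ref{PRO_random} to consecutive intervals of lengths $6\sigma_I\sqrt{\log d}$. It shows
that $G$ is realizable on every interval of length $12\pi\sqrt{RL\log d}$. By Corollary~\ref{COR_phase},
$\Theta$ takes time at most $2\pi\ell_{\max}\le2\pi\sqrt{RL\log d}$. Lemma~\ref{LEM_reduction} gives (i).
\end{proof}

\subsection{Bounds for Unitary Synthesis}\label{SEC_US}

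A \emph{layer} is a sum $M=\sum_s\theta_sN_s$, possibly empty, where the $\ee^{\theta_sN_s}$ are
rotations on pairwise disjoint stars.

\begin{proposition}[Pipelined Elimination on a Tree]\label{PRO_pipeline}
Every $V\in SU(d)$ can be written
\[
V=\Theta\,\ee^{M_{2d-3}}\cdots\ee^{M_2}\,\ee^{M_1},
\]
where $\Theta\in\Tor$ and $M_1,\dots,M_{2d-3}$ are layers.
\end{proposition}

\begin{proof}
\textbf{Step 1 (ordering the vertices).}
Choose a path of $T$ with the largest number of edges. Perform a depth-first tour of $T$ that starts at
one end of this path and goes directly to the other end. The tour has $2d-2$ steps. Enumerate the
vertices as $r_1,\dots,r_d$ according to the times $t_1<\dots<t_d=2d-2$ of their last visits. Then $t_1$
is the diameter of $T$, and
\begin{equation}\label{EQ_tour}
t_{m+1}-t_m\ge\dist(r_m,r_{m+1}).
\end{equation}
In the tour, a vertex is last visited after all its descendants. Hence $r_m,\dots,r_d$ span a subtree
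$T_m$, and $r_m$ is a leaf of $T_m$ for $m<d$.

\textbf{Step 2 (sequential elimination).}
We multiply $V^{-1}$ on the left by rotations, in stages $m=1,\dots,d-1$. Before stage $m$, the vectors
$\phi_{r_1},\dots,\phi_{r_{m-1}}$ are eigenvectors of the current matrix. By unitarity, its column of index
$r_m$ is supported on $T_m$. Root $T_m$ at $r_m$. Each vertex that has children forms a star with them.
Process these stars by decreasing distance from their center to $r_m$, and on each of them apply
Lemma~\ref{LEM_empty} to the column of index $r_m$. This column becomes a multiple of $\phi_{r_m}$, and the
columns already treated do not change. After the last stage the matrix is diagonal. Thus $V=\Theta G$,
where $\Theta\in\Tor$ and $G$ is the ordered product of all the rotations.

\textbf{Step 3 (scheduling).}
For $j\in T_m$, put $\tau_m(j)=t_m-\dist(j,r_m)$. Give the date $\tau_m(c)$ to the rotation of stage $m$
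with center $c$. During stage $m$, a vertex $j$ is involved at most twice: first as a center, with date
$\tau_m(j)$, and then as a tip, with date $\tau_m(j)+1$.

Let $j\in T_{m+1}$. Since $r_m$ is a leaf of $T_m$, the paths from $r_m$ to $j$ and to $r_{m+1}$ begin
with the same edge. Therefore
\[
\dist(j,r_{m+1})\le\dist(j,r_m)+\dist(r_m,r_{m+1})-2 ,
\]
and \eqref{EQ_tour} gives $\tau_{m+1}(j)\ge\tau_m(j)+2$. So the dates of the rotations that involve a
given vertex increase strictly in the order of Step 2. It follows that rotations with the same date act
on disjoint stars, and that sorting the rotations by date only exchanges commuting factors of $G$.

Every date is at most $t_{d-1}\le2d-3$. The date of a rotation of stage $m$ with a tip $j$ is
$\tau_m(j)+1\ge\tau_1(j)+1\ge1$. Grouping the rotations by date gives the layers.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM_US}]
Let $n=2d-3$, and decompose $V\in SU(d)$ as in Proposition~\ref{PRO_pipeline}.

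\emph{Maximal rational rank.}
By Proposition~\ref{PRO_rank}, each $\ee^{M_m}$ is realizable on every interval of length
$\sqrt\pi\,\ell_{\max}$. Moreover $\Theta\in\overline{\exp(\R B)}$. Lemma~\ref{LEM_reduction} gives (ii).

\emph{General spectrum.}
Let $D$ be Haar distributed in $\Tor$, and write
\begin{equation}\label{EQ_conjugation}
V=(\Theta D^{-1})\;\ee^{DM_nD^{-1}}\cdots\,\ee^{DM_1D^{-1}}\;D .
\end{equation}
Since $T$ is a tree, the homomorphism $D\mapsto(D_{jj}/D_{kk})_{\{j,k\}\in T,\,j<k}$ maps $\Tor$ onto the
torus of dimension $d-1$. Conjugation by $D$ thus multiplies the entries $(M_m)_e$ by independent uniform
phases. For a uniform angle $\vartheta$ and $x\in\R$,
\begin{equation}\label{EQ_Bessel}
\E\,\ee^{x\cos\vartheta}=\sum_{k\ge0}\frac{(x^2/4)^k}{(k!)^2}\le\ee^{x^2/4}.
\end{equation}
Choosing one longest edge in each star of a layer produces a matching. Hence
\[
\sum_{e\in T}\ell_e^2\,|(M_m)_e|^2\le\frac{\pi^2}4\sum_s\max_{e\in s}\ell_e^2\le\frac{\pi^2\mu^2}4 .
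\]
By \eqref{EQ_Bessel}, $DM_mD^{-1}$ is $\sigma$-balanced with $\sigma=\pi\mu/(2\sqrt2)$.

Take consecutive intervals: one of length $2\pi L$, then $n$ of length $6\sigma\sqrt{\log d}$, then one of
length $2\pi L$. By Proposition~\ref{PRO_random}, there is a value of $D$ for which the $n$ exponentials
in \eqref{EQ_conjugation} are realizable on the middle intervals. By Corollary~\ref{COR_phase}, $D$ and
$\Theta D^{-1}$ are realizable on the first and on the last interval. Lemma~\ref{LEM_reduction} gives
\[
\tUS\le6n\sigma\sqrt{\log d}+4\pi L\le14\,d\,\mu\sqrt{\log d}+4\pi L .
\]
The second inequality in \eqref{EQ_US_general} follows from $14\mu\le10\sqrt d\,\ell_{\max}$ and
$4\pi(d-1)\le5d^{3/2}$.
\end{proof}

\section{Application: Slow Systems with Integer Spectral Gaps}\label{SEC_slow}

This section proves Theorem~\ref{THM_slow}. We define a family of systems depending on a parameter
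$\Lambda$, and we show that each of the claimed bounds holds for all sufficiently large $\Lambda$.

\subsection{The Model}

Number the vertices of $T$ in breadth-first order from a leaf, which receives the number $1$. The parent
$j^-$ of a vertex $j\ge2$ satisfies $j^-<j$, and the map $j\mapsto j^-$ is non-decreasing. Fix rationally
independent real numbers $(\nu_e)_{e\in T}$. Define $(b_j)$ and $(a_j)$ by $\sum_jb_j=\sum_ja_j=0$ and
\[
b_j=b_{j^-}+d+j,\qquad a_j=a_{j^-}+\nu_{\{j^-,j\}}\qquad(2\le j\le d).
\]
For $\Lambda>0$, set
\[
A=\Lambda\diag(ia_1,\dots,ia_d)+\sum_{j=2}^d\bigl(E_{j^-j}-E_{jj^-}\bigr),\qquad
B=\diag(ib_1,\dots,ib_d).
\]
By induction, $b_1<\dots<b_d$. The gaps $\omega_e$ are the distinct integers $d+2,\dots,2d$. So $A$ is a
unit drift on $T$, and Assumption~\ref{ASS} holds. None of these gaps is an integer multiple of another,
so all the factors $\alpha_e$ in \eqref{EQ_previous} are equal to $1$. The generator of $W$ in
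\eqref{EQ_interaction} belongs to $\V$, and its entries are
\begin{equation}\label{EQ_entries}
M_e(t)=\ee^{i(\omega_ev(t)+\Lambda\nu_et)} .
\end{equation}

\subsection{Averaging over the Diagonal Drift}

Put $\kappa=4\sqrt{\log d}$. A \emph{limit trajectory} is a solution of $\dot W=M(t)W$, $W(0)=I_d$, where
$M$ is measurable with values in $\V$ and
\begin{equation}\label{EQ_budget}
\sum_{e\in T}|M_e(t)|^2\le\kappa^2\qquad\text{for almost every }t .
\end{equation}
For the generator \eqref{EQ_entries}, this sum equals $d-1$. The next lemma shows that most of it is lost
when $\Lambda$ is large, whatever the control.

\begin{lemma}[Quadratic Constraint in the Limit]\label{LEM_limit}
Let $t_*>0$. If $\tUS<t_*$ for arbitrarily large values of $\Lambda$, then every $X_f\in SU(d)$ equals
$DW(t_*)$ for some $D\in\Tor$ and some limit trajectory $W$. If $\tSS<t_*$ for arbitrarily large values
of $\Lambda$, then for all unit vectors $\psi_0,\psi_f$ there are such $D$ and $W$ with
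$DW(t_*)\psi_0=\psi_f$.
\end{lemma}

\begin{proof}
We treat the first claim; the same argument gives the second.

\textbf{Step 1 (compactness).}
Take $\Lambda_n\to\infty$ and controls that reach $X_f$ at times $t_n\le t_*$. Let $M^n$ be the
generators \eqref{EQ_entries}, extended by $0$ on $(t_n,t_*]$, and let $W_n$ be their propagators. By
\eqref{EQ_interaction}, $X_f=D_nW_n(t_*)$ with $D_n\in\Tor$. The $M^n$ are uniformly bounded. Along a
subsequence, $D_n\to D$, $M^n\to M$ weakly-$*$ in $L^\infty$, and $W_n\to W$ uniformly. Passing to the
limit in $W_n(t)=I_d+\int_0^tM^nW_n$ gives $\dot W=MW$, and $X_f=DW(t_*)$. It remains to prove
\eqref{EQ_budget}.

\textbf{Step 2 (the Salem--Zygmund estimate \cite{SZ}).}
Let $\xi=(\xi_e)$ be a unit vector of $\C^{d-1}$. For $\vartheta\in(\R/2\pi\mathbb Z)^{d-1}$, set
\[
P_\vartheta(v)=\re\sum_e\bar\xi_e\,\ee^{i(\omega_ev+\vartheta_e)},\qquad
\Psi(\vartheta)=\max_v|P_\vartheta(v)| .
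\]
The trigonometric polynomial $P_\vartheta$ has degree at most $2d$. By Bernstein's inequality,
$|P_\vartheta'|\le2d\,\Psi(\vartheta)$. Since $2\pi/13<1/2$, it follows that $\Psi(\vartheta)$ is at most
twice the maximum of $|P_\vartheta|$ over $13d$ equally spaced points of the circle. If $\vartheta$ is
uniform, \eqref{EQ_Bessel} gives $\E\,\ee^{\pm\beta P_\vartheta(v)}\le\ee^{\beta^2/4}$. By Jensen's
inequality,
\[
\E\,\Psi\le2\inf_{\beta>0}\Bigl(\frac{\log(26d)}\beta+\frac\beta4\Bigr)=2\sqrt{\log(26d)}\le\kappa ,
\]
where we used $26d\le d^4$.

\textbf{Step 3 (equidistribution).}
For every $t$, and whatever the control, $\re\sum_e\bar\xi_eM^n_e(t)\le\Psi(\Lambda_nt\nu)$. The function
$\Psi$ is continuous, and the flow $t\mapsto t\nu$ is equidistributed by the Kronecker--Weyl theorem. For
every interval $I\subset[0,t_*]$, we obtain
\[
\int_I\re\sum_e\bar\xi_eM_e(t)\,dt\le\lim_{n\to\infty}\int_I\Psi(\Lambda_nt\nu)\,dt
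=|I|\,\E\,\Psi\le\kappa|I| .
\]
Hence $\re\sum_e\bar\xi_eM_e(t)\le\kappa$ almost everywhere. Letting $\xi$ run over a countable dense
subset of the unit sphere gives \eqref{EQ_budget}.
\end{proof}

It is therefore enough to bound from below the time that limit trajectories need. We shall use the
parameters
\begin{equation}\label{EQ_parameters}
q=1+\Bigl\lceil\sqrt{\log d/\log\Delta}\,\Bigr\rceil,\qquad \eta=d^{-20},\qquad
\delta=\eta^{1/q}/\Delta .
\end{equation}
Since $2\le\Delta<d$, one has $2\le q\le3\sqrt{\log d/\log\Delta}\le3\log_2d$. Consequently,
\begin{equation}\label{EQ_param_bounds}
(\Delta\delta)^q=\eta,\qquad\Delta\delta\le2^{-6},\qquad\delta^{-1}\le d^{11},\qquad
\Delta^{3q}/\delta\le\ee^{30\sqrt{\log d\,\log\Delta}} .
\end{equation}
Note also that a ball of radius $m$ in $T$ contains at most $2\Delta^m$ vertices.

\subsection{State-to-State Transfer}

\begin{proof}[Proof of the first bound in \eqref{EQ_slow_tree}]
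We apply Lemma~\ref{LEM_limit} with $\psi_0=\phi_1$ and $\psi_f=d^{-1/2}\sum_j\phi_j$. So let $W$ be a
limit trajectory such that all the coordinates of $x(t)=W(t)\phi_1$ have modulus $d^{-1/2}$ at time
$t_*$. Let $H$ be the set of edges with $\int_0^{t_*}|M_e|>\delta$, and let $\Sigma$ be the set of their
endpoints. By the Cauchy--Schwarz inequality and \eqref{EQ_budget},
\[
|H|\,\delta^2\le\sum_e\Bigl(\int_0^{t_*}|M_e|\Bigr)^2\le\kappa^2t_*^2 .
\]
The vertex $1$ belongs to $\Sigma$, for otherwise $|x_1(t_*)|\ge1-\Delta\delta>d^{-1/2}$.

Let $y_j=\max_{t\le t_*}|x_j(t)|\le1$. If $j\notin\Sigma$, then $x_j(0)=0$, and the equation
$\dot x=Mx$ gives $y_j\le\Delta\delta\max_ky_k$, where $k$ runs over the neighbors of $j$. By induction on
$m$, we have $y_j\le(\Delta\delta)^m$ whenever $\dist(j,\Sigma)\ge m$. But $y_j\ge d^{-1/2}>\eta$, so every
vertex is within distance $q$ of $\Sigma$. Thus $d\le4\Delta^q|H|$, and
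\[
t_*\ge\frac{\delta\sqrt d}{2\kappa\,\Delta^{q/2}} .
\]
With \eqref{EQ_param_bounds} and Lemma~\ref{LEM_limit}, this proves the bound for a suitable absolute
constant $C$ and all large $\Lambda$.
\end{proof}

\subsection{Unitary Synthesis}

\begin{proof}[Proof of \eqref{EQ_slow_path}]
The vertices of the path are numbered consecutively. Let $O=\diag(1,\dots,d)$, and let $X_f\in SU(d)$ be
a scalar multiple of the permutation matrix of $j\mapsto d+1-j$. Along a limit trajectory,
\[
\frac d{dt}\,W^*OW=W^*[O,M]W,\qquad\|[O,M]\|_F^2=2\sum_e|M_e|^2\le2\kappa^2,
\]
where $\|\cdot\|_F$ is the Frobenius norm. If $DW(t_*)=X_f$ with $D\in\Tor$, then
$W(t_*)^*OW(t_*)=\diag(d,\dots,1)$. Therefore
\[
2\kappa^2t_*^2\ge\sum_{j=1}^d(d+1-2j)^2=\frac{d(d^2-1)}3\ge\frac{8d^3}{27}.
\]
This gives $t_*^2\ge d^3/(108\log d)$. Since $108<11^2$, Lemma~\ref{LEM_limit} proves
\eqref{EQ_slow_path} for all large $\Lambda$.
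\end{proof}

On a tree of small diameter this transport argument is too weak. We replace it by the following lemma,
which is proved in Appendix~\ref{SEC_APP_count}.

\begin{lemma}[Counting Bound]\label{LEM_count}
Let $T$ have $d\ge3$ vertices and maximum degree $\Delta$, and let $S>0$. Assume that every element of
$SU(d)$ equals $DW(S)$, where $D\in\Tor$, $\dot W=M(t)W$, $W(0)=I_d$, and $M$ is measurable with values in
$\V$ and $\sum_e|M_e(t)|\le1$. Then $S\ge d^2\,\ee^{-C_0\sqrt{\log d\,\log\Delta}}$, where $C_0$ is an
absolute constant.
\end{lemma}

\begin{proof}[Proof of the second bound in \eqref{EQ_slow_tree}]
By \eqref{EQ_budget}, limit trajectories satisfy $\sum_e|M_e|\le\kappa\sqrt d$. Suppose that $\tUS<t_*$ for
arbitrarily large $\Lambda$. After a linear change of time, Lemma~\ref{LEM_limit} shows that the
hypothesis of Lemma~\ref{LEM_count} holds with $S=\kappa\sqrt d\,t_*$. Hence
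$t_*\ge\kappa^{-1}d^{3/2}\ee^{-C_0\sqrt{\log d\,\log\Delta}}$. Enlarging the constant absorbs the factor
$\kappa^{-1}$ and gives the bound for all large $\Lambda$. This completes the proof of
Theorem~\ref{THM_slow}.
\end{proof}

\appendix

\section{Flux bounds}\label{SEC_APP_flux}

\begin{proof}[Proof of Proposition \ref{PRO_flux}]
Choose vertices $r$ and $r'$ at distance $R$, and let $O$ be the diagonal matrix with entries
$\dist(r,j)$. The entries of $[O,A]$ have modulus $1$ on the edges of $T$ and vanish elsewhere, so
$\|[O,A]\|\le\Delta$. Along \eqref{EQ_main}, the derivative of $\langle x,Ox\rangle$ is
$\langle x,[O,A]x\rangle$. Steering $\phi_r$ to $\phi_{r'}$ therefore takes time at least $R/\Delta$.

For the second bound, remove from $T$ a centroid, that is, a vertex whose removal leaves components with
at most $d/2$ vertices. The largest component has $n\ge(d-1)/\Delta$ vertices, and it is attached to the
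rest of $T$ by a single edge $\{j,k\}$. Let $P$ be the coordinate projection on this component, and let
$Q=X^uP(X^u)^*$. The off-diagonal entries of an orthogonal projection have modulus at most $1/2$. Hence
\[
\Bigl|\frac d{dt}\operatorname{Tr}(PQ)\Bigr|=\bigl|\operatorname{Tr}([P,A]Q)\bigr|\le2|Q_{jk}|\le1 .
\]
Take as target a scalar multiple of a permutation matrix that sends the component into its complement.
Then $\operatorname{Tr}(PQ)$ has to decrease from $n$ to $0$, which takes time at least $n$.
\end{proof}

\section{Proof of the Counting Bound}\label{SEC_APP_count}

\begin{proof}[Proof of Lemma \ref{LEM_count}]
We may assume that $S\le d^2$. For a target with zero diagonal, each vertex $j$ satisfies
$1=|W_{jj}(S)-1|\le\sum_{e\ni j}\int_0^S|M_e|$. Summing over $j$ gives $d\le2S$. We use the parameters
\eqref{EQ_parameters}. For a set $F$ of edges, let $M_F$ be the part of $M$ supported on $F$, and let
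$W_F(I)$ be its propagator over an interval $I$. Note that $\|M_F(t)\|\le1$.

\textbf{Step 1 (dyadic factorization).}
Let $n$ be the least integer with $2^{-n}S\le\delta$. Consider the dyadic subintervals $I$ of $[0,S]$ of
generations $0,\dots,n$. Their number is less than $2^{n+1}\le4S/\delta\le4d^{13}$. For each of them,
define:
\begin{itemize}
\item $H(I)$, the set of edges with $\int_I|M_e|>\delta$;
\item $\Sigma(I)$, the set of vertices within distance $q$ of an endpoint of an edge of $H(I)$;
\item $F(I)$, the set of edges with both endpoints in $\Sigma(I)$.
\end{itemize}
Let $I^+$ be the dyadic parent of $I$. For $I=[0,S]$, we agree that $\Sigma(I^+)$ and $F(I^+)$ consist of
all the vertices and all the edges. Then $H(I)\subset F(I)\subset F(I^+)$. From $|H(I)|\le|I|/\delta$ and
$d\le2S$ we get, for every $I$,
\begin{equation}\label{EQ_size}
|\Sigma(I^+)|\le8\Delta^q|I|/\delta .
\end{equation}
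Define the unitary matrix $Z_I=W_{F(I^+)}(I)\,W_{F(I)}(I)^*$. In generation $n$, the set $F(I)$ is empty,
so $W_{F(I^+)}(I)=Z_I$. In the earlier generations, if $I'$ and $I''$ are the first and second halves
of $I$,
\[
W_{F(I^+)}(I)=Z_I\,W_{F(I)}(I'')\,W_{F(I)}(I') .
\]
By recursion, $W(S)$ is the product of all the $Z_I$, in an order that does not depend on $M$.

\textbf{Step 2 (each factor is almost sparse).}
This step follows the idea of \cite{HHKL}. Fix $I$ and write $H=H(I)$. Let $U_1(t)$ and $U_2(t)$ be the
propagators of $M_{F(I^+)\setminus H}$ and $M_{F(I)\setminus H}$, from the left endpoint of $I$ to
$t\in I$. In their Dyson series, the term of order $m$ is dominated entrywise by $\delta^m$ times the
$m$-th power of the adjacency matrix of $T$. Its norm is thus at most $(\Delta\delta)^m$. Let $\widehat U_1$
and $\widehat U_2$ be the sums of the terms of order at most $q$. By \eqref{EQ_param_bounds},
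$\|U_l-\widehat U_l\|\le\eta$ for $l=1,2$.

Let $P$ be the coordinate projection on the endpoints of the edges of $H$. A walk of length at most $q$
that starts from such a vertex only uses edges of $F(I)$. So $P\widehat U_1=P\widehat U_2$, and
$\|PU_1-PU_2\|\le2\eta$.

The propagators of $M_{F(I^+)}$ and $M_{F(I)}$ are $U_1Q_1$ and $U_2Q_2$, where $Q_l$ starts from $I_d$
and solves
\[
\dot Q_l=(PU_l)^*\,M_H\,(PU_l)\,Q_l .
\]
These two generators differ by at most $4\eta$, so $\|Q_1-Q_2\|\le4\eta S$. At the right endpoint of $I$,
one has $Z_I=U_1Q_1Q_2^*U_2^*$. Set $Y_I=\widehat U_1\widehat U_2^*$ at that endpoint. Then
\[
\|Z_I-Y_I\|\le(4S+3)\eta\le5d^{-18}.
\]
The entry $(j,k)$ of $Y_I-I_d$ vanishes unless $j\in\Sigma(I^+)$ and $\dist(j,k)\le2q$. By
\eqref{EQ_size}, this matrix has at most $n_I=16\Delta^{3q}|I|/\delta$ non-zero entries. Each of them has
modulus at most $3$.

\textbf{Step 3 (a covering of $U(d)$).}
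Round the real and imaginary parts of the entries of $Y_I-I_d$ to the nearest multiples of $d^{-19}$. This
turns $Y_I$ into a matrix $\widetilde Y_I$ with $\|Z_I-\widetilde Y_I\|\le6d^{-18}$. The position and the
value of one rounded entry can be chosen in at most $d^2(7d^{19})^2\le d^{44}$ ways. So $\widetilde Y_I$
belongs to a set of at most $d^{44n_I}$ matrices, which does not depend on $M$. The ordered product of the
$\widetilde Y_I$ differs from $W(S)$ by at most
\[
(1+6d^{-18})^{4d^{13}}-1\le\ee^{24d^{-5}}-1<\tfrac14 .
\]
By hypothesis, every element of $U(d)$ is a diagonal unitary matrix times some $W(S)$. A diagonal unitary
matrix is within distance $1/4$ of a diagonal matrix of $13$th roots of unity. Hence $U(d)$ is covered by
$\mathcal N$ balls of radius $1/2$ for the operator norm, where
\begin{equation}\label{EQ_cover}
\log\mathcal N\le d\log13+44\log d\sum_In_I
=d\log13+704\,(n+1)\,\frac{\Delta^{3q}}\delta\,S\log d .
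\end{equation}

\textbf{Step 4 (volume comparison).}
By the singular value decomposition, every matrix of norm at most $1$ is the average of two unitary
matrices. The unit ball of $\C^{d\times d}$, of real dimension $2d^2$, is therefore covered by
$\mathcal N^2$ balls of radius $1/2$. Comparing volumes gives $\mathcal N\ge2^{d^2}$.

Insert this in \eqref{EQ_cover}, and use $d\le2S$, $n+1\le\log_2(4d^{13})$ and \eqref{EQ_param_bounds}. We
obtain
\[
d^2\le C_1(\log d)^2\,\ee^{30\sqrt{\log d\,\log\Delta}}\,S
\]
with an absolute constant $C_1$. Since $\Delta\ge2$ and $d\ge3$, the factor $C_1(\log d)^2$ can be absorbed
into the exponential.
\end{proof}

\end{document}
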